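# A Short Proof of the Yang–Barron Resolvability Bound for Model Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang and Barron bounded the squared Hellinger risk of a penalized maximum-likelihood density estimator by 2657 times an index of resolvability, for models of finite metric dimension and penalties without a $\log n$ factor. A short, self-contained proof of their theorem is given. The chaining construction is replaced by a Cauchy–Schwarz inequality that bounds a supremum of likelihood-ratio moments by a multiple of its own square root. No tail probabilities or empirical process inequalities are needed. The assumption on the models is unchanged, smaller penalties are allowed, and the constant 2657 becomes 4.**

***Index Terms*—Density estimation, Hellinger distance, metric dimension, model selection, penalized likelihood, resolvability.**

## I. Introduction

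Suppose $X_1,\dots,X_n$ are independent observations with an unknown density $f$ relative to a $\sigma$-finite measure $\mu$. A countable list of models $\mathcal F_k$, $k\in\Gamma$, is given. Each model is a set of densities, and none need contain $f$. Model $k$ has a dimension $m_k$ and a complexity $C_k$, where $\sum_k e^{-C_k}\le 1$. Write

$$L_g=\prod_{i=1}^n g(X_i),\qquad \operatorname{pen}(k)=\lambda_km_k+\nu C_k .$$

The selected model and the density estimator are a pair $(\hat k,\hat f)$ that minimizes

$$-\log L_g+\operatorname{pen}(k)\qquad\text{over } k\in\Gamma,\ g\in\mathcal F_k. \tag{1}$$

The loss is $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$. With $D(f\|g)=\int f\log(f/g)\,d\mu$, the index of resolvability is

$$R_n(f)=\inf_{k\in\Gamma}\ \inf_{g\in\mathcal F_k}\Big\{D(f\|g)+\frac{\operatorname{pen}(k)}{n}\Big\}.$$

Under a covering assumption with constants $A_k$, recalled in Section II, Yang and Barron [15, Theorem 1] proved that $Ed_H^2(f,\hat f)\le 2657R_n(f)$ whenever

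$$\lambda_k\ge 4.75\log A_k+27.93,\qquad \nu\ge 9.49. \tag{2}$$

Their proof uses chaining in the manner of Birgé and Massart [3]. It tunes a sequence of net radii and a sequence of deviation levels, and it modifies the coarsest net to control the means of the increments. The resulting tail bound is then integrated, together with a second tail bound for the comparison density.

Related theorems under the more general condition of Hellinger bracketing are due to Barron, Birgé, and Massart [1], Massart [11, Theorem 7.11], and Cohen and Le Pennec [6]. These rest on deviation inequalities for suprema of empirical processes, which contain the chaining. For countable sets of densities, the bound of Barron and Cover [2] has very short proofs; see Li [10], Zhang [16], and Brinda and Klusowski [4]. That method extends to continuous parameters by comparison with a countable cover (see, e.g., [5]). However, rounding to a single sup-norm $\delta$-net may change the log-likelihood by $n\delta$, so its direct use here puts a factor $\log n$ in the penalty.

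The proof below retains the form of the countable case. One constructs a random variable of mean at most one that dominates all the suitably weighted likelihood ratios, and takes its logarithm. What is needed in addition is a moment bound for the maximized likelihood ratio over a small set of densities. To obtain it, we split the set into pieces of half the diameter and change measure to a member of each piece. This doubles the order of the moment, so the product of order and diameter is unchanged. The supremum $M$ of the normalized moments therefore satisfies $M\le c\sqrt M$ with an explicit $c$, and $M$ is trivially finite. The same change of measure then brings in $f$ through the Hellinger affinity.

The ingredients have precedents. The closest is the work of Golubev and Spokoiny [7], who bound exponential moments of a maximized contrast plus a multiple of its rate function. They use centered increments under the sampling law and a local entropy of the form $\sum_i2^{-i}\log N_i$. Unrolling our recursion produces such a sum, so the recursion may be regarded as chaining in compressed form. Splitting an integral of the maximized likelihood into cells, and taking expectations under a member of each cell, goes back to Opper and Haussler [13] and Grünwald and Mehta [8], who then apply empirical process inequalities. Our Cauchy–Schwarz step is the weak triangle inequality for Rényi divergences, which Mironov [12, Proposition 2 and Corollary 4] iterates with doubling orders. Absorbing a scale-invariant supremum into one side of an inequality is a standard device in analysis (see, e.g., [14]). Hellinger shells are used in [15], and the final passage to expectations follows [10]. The contribution here is the combination, which needs no centering, no deviation levels, and no integration of tails. No result from these papers is assumed.

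Section II derives the theorem from one lemma, and Section III records two consequences. The lemma is proved in Section IV, using an elementary inequality proved in the Appendix.

## II. Main Results

Densities are finite and defined at every point. The relation $\|\log g-\log q\|_\infty\le\delta$ means that $e^{-\delta}q\le g\le e^{\delta}q$ everywhere, so common zeros are allowed. The terms *diameter* and *$\delta$-net* always refer to this distance. The members of a net need not belong to the model. For $g_0\in\mathcal F_k$, put

$$B_k(g_0,r)=\{g\in\mathcal F_k: d_H(g_0,g)\le r\}.$$

The following is the assumption of [15].

*Assumption 1:* Each model has constants $A_k>0$ and $m_k\ge1$ such that, whenever $g_0\in\mathcal F_k$, $r>0$, and $0<\delta\le0.0056r$, the ball $B_k(g_0,r)$ has a $\delta$-net with at most $(A_kr/(3\delta))^{m_k}$ members.

For a nonempty set $B\subset\mathcal F_k$, write $L_B=\sup_{g\in B}L_g$. Since $d_H\le\sqrt2$, Assumption 1 makes $\mathcal F_k$ totally bounded. Hence $L_B$ equals the supremum over a countable dense subset of $B$, and is measurable. As in [15], the minimizer in (1) is taken to exist.

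*Theorem 1:* Suppose Assumption 1 holds and

$$\lambda_k\ge\tfrac83\log(612A_k)\quad\text{for all }k,\qquad \nu\ge\tfrac43. \tag{3}$$

Then, for every density $f$ and every $n$,

$$Ed_H^2(f,\hat f)\le 4R_n(f).$$

*Remarks:*

1) Condition (2) implies (3), so Theorem 1 contains the theorem of Yang and Barron. Indeed, a net has at least one member, so taking $\delta=0.0056r$ gives $A_k\ge0.0168$ and $\log A_k>-4.09$. Since $\frac83\log612<17.12$,
$$4.75\log A_k+27.93-\tfrac83\log(612A_k)>\tfrac{25}{12}(-4.09)+10.81>0.$$

2) The proof uses Assumption 1 only for $r\ge6\sqrt{m_k/n}$, and the models and constants may depend on $n$. It therefore also covers Remark 4 to Theorem 1 in [15], where the assumption is imposed only for $r\ge5.5\sqrt{m_k/n}$.

3) The proof bounds the loss by a measurable random variable. If $\hat f$ is not measurable, the conclusion holds with outer expectation.

*Proof of Theorem 1:* Divide each model into the shells

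$$G_{k,j}=\{g\in\mathcal F_k:\ (j-1)m_k\le nd_H^2(f,g)<jm_k\},\qquad j\ge1,$$

and omit empty shells from all sums. By the triangle inequality, $G_{k,j}$ lies in the ball of radius $r=6\sqrt{jm_k/n}$ about any of its members. Lemma 1 of Section IV gives

$$E\Big(\frac{L_{G_{k,j}}}{L_f}\Big)^{3/4}\le(120A_k)^{2m_k}\exp\Big(\frac{jm_k}{100}-\frac{(j-1)m_k}{4}\Big). \tag{4}$$

Define

$$W=\sum_{k}\sum_{j}e^{3jm_k/16}\Big(\frac{e^{-\operatorname{pen}(k)}L_{G_{k,j}}}{L_f}\Big)^{3/4}.$$

Since $C_k\ge0$, condition (3) gives $e^{-3\operatorname{pen}(k)/4}\le(612A_k)^{-2m_k}e^{-C_k}$. Also $(612/120)^2>26$ and $\frac3{16}+\frac1{100}-\frac14<-\frac1{20}$. Thus (4) yields

$$EW\le\sum_ke^{-C_k}\Big(\frac{e^{1/4}}{26}\Big)^{m_k}\sum_{j\ge1}e^{-jm_k/20}\le\frac{20e^{1/4}}{26}<1. \tag{5}$$

Now fix $k$ and $g\in\mathcal F_k$ with $D(f\|g)<\infty$; if there is no such pair, then $R_n(f)=\infty$. Almost surely, $L_f$ and $L_g$ are positive. Keeping only the term of $W$ for the shell of $\mathcal F_{\hat k}$ that contains $\hat f$, and then using (1), we obtain

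$$W\ge e^{3nd_H^2(f,\hat f)/16}\Big(\frac{e^{-\operatorname{pen}(\hat k)}L_{\hat f}}{L_f}\Big)^{3/4}\ge e^{3nd_H^2(f,\hat f)/16}\Big(\frac{e^{-\operatorname{pen}(k)}L_g}{L_f}\Big)^{3/4}.$$

Taking logarithms gives

$$\frac n4\,d_H^2(f,\hat f)\le\log\frac{L_f}{L_g}+\operatorname{pen}(k)+\frac43\log W. \tag{6}$$

By (5) and $\log W\le W-1$, the right side has expectation at most $nD(f\|g)+\operatorname{pen}(k)$. Multiply by $4/n$ and take the infimum over $k$ and $g$. ∎

## III. Applications

### A. The Examples of Yang and Barron

The risk bounds in [15, Sec. III] for exponential families, neural networks, and sparse subset models are obtained by checking the covering assumption and estimating $R_n(f)$. By Remarks 1 and 2, the factor 2657 may be replaced by 4 at each use of the main theorem there, with no change to the estimator.

### B. Exponential Deviations

Let $D_{7/4}(f\|g)=\frac43\log E\,(f(X_1)/g(X_1))^{3/4}$ be the Rényi divergence of order $7/4$.

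*Corollary 1:* Under the conditions of Theorem 1, for each $k\in\Gamma$, $g\in\mathcal F_k$, and $t>0$, with probability at least $1-e^{-t}$,

$$d_H^2(f,\hat f)\le4\Big(D_{7/4}(f\|g)+\frac{\operatorname{pen}(k)}n\Big)+\frac{32t}{3n}.$$

*Proof of Corollary 1:* We may assume that $D_{7/4}(f\|g)$ is finite. Then so is $D(f\|g)$, by Jensen's inequality. Multiply (6) by $3/8$ and exponentiate. The Cauchy–Schwarz inequality and (5) give

$$Ee^{3nd_H^2(f,\hat f)/32}\le e^{3\operatorname{pen}(k)/8}\big(E(L_f/L_g)^{3/4}\big)^{1/2}=e^{\frac38(\operatorname{pen}(k)+nD_{7/4}(f\|g))}.$$

Now apply Markov's inequality. ∎

## IV. Proof of the Main Lemma

*Lemma 1:* Let $G$ be a nonempty subset of a ball $B_k(g_0,r)$ that has the nets required by Assumption 1. Write $A=A_k$ and $m=m_k$. Then, for every sampling density $f$,

$$E\Big(\frac{L_G}{L_f}\Big)^{3/4}\le(120A)^{2m}\exp\Big(\frac{nr^2}{3600}-\frac n4\inf_{g\in G}d_H^2(f,g)\Big).$$

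*Proof of Lemma 1:* For a nonempty $B\subset G$, a density $u$, and $p>0$, let

$$J_p(B,u)=\int_{\{L_u>0\}}L_B^{\,p}\,L_u^{1-p}\,d\mu^n .$$

This is the $p$th moment of $L_B/L_u$ when the sample is drawn from $u$. We write $J_p(q,u)$ when $B=\{q\}$. Put $\tau=r/60$ and

$$M=\sup\Big\{p^{-2m}J_p(B,u):\ p\ge\tfrac32,\ \ u\in B\subset G,\ \ \operatorname{diam}B\le\tau/p\Big\}. \tag{7}$$

For each triple $(p,B,u)$ in (7) we have $L_B\le e^{n\tau/p}L_u$. Hence $M\le e^{n\tau}<\infty$.

We first show that, for every $p\ge\frac34$, every nonempty $B\subset G$, and every density $u$,

$$J_p(B,u)\le(160Ap^2)^m\sqrt M\ \sup_{q\in B}J_{2p-1}(q,u)^{1/2}. \tag{8}$$

Take $\delta=\tau/(4p)\le r/180<0.0056r$. A $\delta$-net of the ball splits $B$ into at most $(80Ap)^m$ nonempty sets $B_i$ of diameter at most $\tau/(2p)$. Choose any $q_i\in B_i$. The function $L_{B_i}$ vanishes wherever $L_{q_i}$ does. Where $L_{q_i}$ and $L_u$ are positive,

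$$L_{B_i}^{\,p}L_u^{1-p}=\big(L_{B_i}^{2p}L_{q_i}^{1-2p}\big)^{1/2}\big(L_{q_i}^{2p-1}L_u^{2-2p}\big)^{1/2}.$$

The triple $(2p,B_i,q_i)$ is among those in (7), so the Cauchy–Schwarz inequality gives

$$J_p(B_i,u)\le J_{2p}(B_i,q_i)^{1/2}J_{2p-1}(q_i,u)^{1/2}\le(2p)^m\sqrt M\,J_{2p-1}(q_i,u)^{1/2}.$$

Since $L_B^{\,p}\le\sum_iL_{B_i}^{\,p}$, summing over $i$ proves (8).

We use (8) twice. First let $(p,B,u)$ be a triple in (7). Every $q\in B$ is within $\tau/p$ of $u$, so Lemma 2 of the Appendix gives $J_{2p-1}(q,u)\le e^{2n\tau^2}$. Dividing (8) by $p^{2m}$ and taking the supremum, we find $M\le(160A)^me^{n\tau^2}\sqrt M$. Because $M$ is finite,

$$\sqrt M\le(160A)^me^{n\tau^2}. \tag{9}$$

Next take $p=\frac34$, $B=G$, and $u=f$. Here $2p-1=\frac12$, and

$$J_{1/2}(q,f)=\big(1-\tfrac12d_H^2(f,q)\big)^n\le e^{-nd_H^2(f,q)/2}.$$

Thus (8) and (9) give

$$J_{3/4}(G,f)\le(90A)^m(160A)^m\exp\Big(n\tau^2-\frac n4\inf_{g\in G}d_H^2(f,g)\Big).$$

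This is the stated bound, since $90\cdot160=120^2$ and $\tau^2=r^2/3600$. ∎

## Appendix

The following is a case of Hoeffding's lemma [9].

*Lemma 2:* If densities $q$ and $u$ satisfy $\|\log q-\log u\|_\infty\le\delta$ with $\delta>0$, then $J_s(q,u)\le e^{ns^2\delta^2/2}$ for every $s>0$.

*Proof of Lemma 2:* Let $Y=\log(q(X)/u(X))$, where $X$ has density $u$. Then $|Y|\le\delta$ and $EY\le Ee^Y-1=0$. By convexity,

$$e^{sY}\le\cosh(s\delta)+\frac Y\delta\sinh(s\delta).$$

Hence $Ee^{sY}\le\cosh(s\delta)\le e^{s^2\delta^2/2}$. By independence, $J_s(q,u)=(Ee^{sY})^n$. ∎

## References

[1] A. R. Barron, L. Birgé, and P. Massart, "Risk bounds for model selection via penalization," *Probab. Theory Related Fields*, vol. 113, pp. 301–413, 1999.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[3] L. Birgé and P. Massart, "Rates of convergence for minimum contrast estimators," *Probab. Theory Related Fields*, vol. 97, pp. 113–150, 1993.

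[4] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," arXiv:1712.10087.

[5] S. Chatterjee and A. R. Barron, "Information theoretic validity of penalized likelihood," arXiv:1401.6714.

[6] S. X. Cohen and E. Le Pennec, "Conditional density estimation by penalized likelihood model selection and applications," arXiv:1103.2021.

[7] Y. Golubev and V. Spokoiny, "Exponential bounds for minimum contrast estimators," *Electron. J. Statist.*, vol. 3, 2009; arXiv:0901.0655.

[8] P. D. Grünwald and N. A. Mehta, "A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity," arXiv:1710.07732.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[10] J. Q. Li, "Estimation of mixture models," Ph.D. dissertation, Department of Statistics, Yale University, New Haven, CT, 1999.

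[11] P. Massart, *Concentration Inequalities and Model Selection* (Lecture Notes in Mathematics, vol. 1896). Berlin: Springer, 2007.

[12] I. Mironov, "Rényi differential privacy," arXiv:1702.07476.

[13] M. Opper and D. Haussler, "Worst case prediction over sequences under log loss," in *The Mathematics of Information Coding, Extraction and Distribution*. New York: Springer, 1999.

[14] L. Simon, "Schauder estimates by scaling," *Calc. Var. Partial Differential Equations*, vol. 5, pp. 391–407, 1997.

[15] Y. Yang and A. R. Barron, "An asymptotic property of model selection criteria," *IEEE Trans. Inform. Theory*, vol. 44, pp. 95–116, 1998.

[16] T. Zhang, "From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, pp. 2180–2210, 2006.
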